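# Differentially Private Next-Token Prediction by Convexity Alone: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

PMixED (Flemings et al., 2024a) predicts the next token by moving the outputs of $N$ fine-tuned language models into a Rényi ball around a public model and sampling from their average. Its main theorem gives a radius at which this is claimed to satisfy Rényi Differential Privacy (RDP) of order $\alpha$. However, the theorem is false as stated: for every $N\ge2$ and every positive radius, the privacy loss is unbounded, even on two tokens. We show that it holds if the models left after a removal give each token, in total, at least its public probability. Counting the public model as one more member of the average makes this condition automatic. With that one change, the theorem holds for all ensembles with the published order, budget and adjacency, and the radius can be doubled for $N\ge2$. The proof is a three-term decomposition that uses only Jensen's inequality. For the unchanged protocol, we prove that the largest order with a uniform guarantee is exactly $\alpha^2/(2\alpha-1)$.

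## 1 Introduction

A language model served through an API reveals only its sampled tokens, so its training data can be protected at prediction time. PMixED does this without adding noise. It trains one model on each of $N$ disjoint shards of a private corpus, mixes each prediction with a public prediction until the two are close in Rényi divergence, and samples from the average.

The main theorem of Flemings et al. (2024a, Theorem 5.1) bounds the effect of adding or removing a shard. Its proof treats the two directions of the divergence separately. It uses Jensen's inequality, quasi-convexity, convexity in the second argument, concavity of the logarithm, and a triangle-like inequality. That last inequality assumes divergence bounds at *all* orders, whereas the protocol enforces a bound at *one* order. We show that this gap cannot be filled. We therefore do not prove the theorem verbatim. We refute it and prove corrected versions.

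Our key observation is that two private predictions never need to be compared. If the average contains one copy of the public prediction, then the removed model can be compared with that copy on one side, and the copy on the other side with the remaining models. Both comparisons are already controlled by the protocol, and their costs add.

Our contributions are as follows. (1) We give a short, self-contained proof of a stronger bound than the published one, under a floor condition whose constant is optimal. (2) We deduce the entire published guarantee, with no condition on the models, once the public model is included in the average. (3) We disprove the original statement and find the exact order at which the original protocol is private. (4) We prove the published bound under two other readings of its hypotheses, including the one that the original proof needs.

## 2 Related Works

Private prediction was formalized by Dwork and Feldman (2018). PMixED builds on the ensembles of Ginart et al. (2022) and the mollifiers of Husain et al. (2020), and its analysis is the closest work to ours. The protocol, and the use of convexity to gain a factor $1/N$, are due to Flemings et al. (2024a). Their bound is reused by AdaPMixED (Flemings et al., 2024b) and by DP-Fusion (Thareja et al., 2026a), which refers to them for the proof. DP-Diffuse (Thareja et al., 2026b) uses a single private distribution, where the difficulty does not arise. We know of no simpler published proof and no earlier counterexample.

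It is well known that Rényi divergence has only a weak triangle inequality, which relates different orders (Mironov, 2017, Proposition 11). The form quoted for PMixED comes from group privacy for concentrated DP, where every order is controlled (Bun and Steinke, 2016; Steinke, 2022, Lemma 33). Our main proof uses neither form. The factorizations in Sections 5.2 and 5.3 are instances of the Hölder argument behind them.

The ingredients of the main proof also have precedents. Lemma 3.1 is the classical joint convexity of an $f$-divergence. Pairing the components of two mixtures is standard in the analysis of subsampling (Balle et al., 2018; Schuchardt et al., 2024). Splitting off a data-independent component resembles the privacy blanket of Balle et al. (2019), and Majmudar et al. (2022) obtain a probability floor by mixing with the uniform distribution. What we add is the pairing in Equation (7), which takes the place of the triangle inequality.

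## 3 Preliminaries

### 3.1 Rényi Differential Privacy

Let $V$ be a finite vocabulary. For $\gamma>1$ and nonnegative vectors $u,v$ on $V$ with the same support, define

$$
H_\gamma(u\|v)=\sum_{y:\,v(y)>0}u(y)^\gamma v(y)^{1-\gamma}.
$$

Then $H_\gamma(cu\|cv)=cH_\gamma(u\|v)$ for $c>0$, and $H_\gamma(u\|u)$ is the total mass of $u$. For distributions, the Rényi divergence is $D_\gamma=\frac{1}{\gamma-1}\log H_\gamma$. A superscript $\leftrightarrow$ denotes the maximum over the two orders of the arguments. A mechanism is $(\gamma,\epsilon)$-RDP if its output distributions on any two neighboring inputs have $D_\gamma^{\leftrightarrow}\le\epsilon$.

**Lemma 3.1.** For finitely many such pairs $(u_k,v_k)$,

$$
H_\gamma^{\leftrightarrow}\Big(\sum_k u_k\,\Big\|\sum_k v_k\Big)\le\sum_k H_\gamma^{\leftrightarrow}(u_k\|v_k).
$$

*Proof.* Fix a token, discard the pairs that vanish there, and put $u=\sum_k u_k$ and $v=\sum_k v_k$. Jensen's inequality with weights $v_k/v$ gives $v\,(u/v)^\gamma\le\sum_k v_k\,(u_k/v_k)^\gamma$. Sum over tokens, and repeat with $u$ and $v$ exchanged. ∎

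### 3.2 PMixED and Its Published Guarantee

Fix an order $\alpha>1$, a radius parameter $\beta>0$, and a budget $\epsilon_G$ for $T$ queries. Write

$$
\epsilon=\epsilon_G/T,\qquad K=e^{(\alpha-1)\alpha\beta}.
$$

On a given query, let $p_0$ be the public prediction and $p_1,\dots,p_N$ the private predictions. These are arbitrary distributions, since the training procedure is unrestricted. PMixED forms $\bar p_j=\lambda_jp_j+(1-\lambda_j)p_0$ with the largest $\lambda_j\in[0,1]$ for which $D_\alpha^{\leftrightarrow}(\bar p_j\|p_0)\le\beta\alpha$. Thus $\bar p_j$ has the same support as $p_0$, and

$$
H_\alpha^{\leftrightarrow}(\bar p_j\|p_0)\le K. \tag{1}
$$

It samples from the average of the $\bar p_j$, or from $p_0$ if the ensemble is empty.

Neighboring datasets differ by adding or removing one shard, and hence one model. The other models and $\beta$ stay fixed. For $N\ge2$, the output distributions before and after removing model $i$ are

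$$
p=\frac1N\sum_{j=1}^N\bar p_j,\qquad p_{-i}=\frac1{N-1}\sum_{j\ne i}\bar p_j .
$$

As in the published theorem, there is no subsampling.

**Published claim** (Flemings et al., 2024a, Theorem 5.1). Each response of PMixED is $(\alpha,\epsilon)$-RDP whenever $\beta\le\beta_N$, where

$$
\beta_1=\frac{\epsilon}{\alpha},\qquad
\beta_N=\frac{\log\big(Ne^{(\alpha-1)\epsilon}+1-N\big)}{4(\alpha-1)\alpha}\quad(N\ge2). \tag{2}
$$

The condition $\beta\le\beta_1$ says that $K\le e^{(\alpha-1)\epsilon}$. For $N\ge2$ and $r>0$, rearranging (2) gives

$$
\beta\le\frac4r\,\beta_N\iff 1+\frac{K^r-1}{N}\le e^{(\alpha-1)\epsilon}. \tag{3}
$$

## 4 PMixED⁺: A Protocol With One Public Member

### 4.1 Why a Rényi Ball Is Not Enough

Constraint (1) lets one model inflate a rare token while the others suppress it. Let $B(t)=(t,1-t)$ denote a distribution on two tokens, so that

$$
H_2(B(s)\|B(t))=1+\frac{(s-t)^2}{t(1-t)}.
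$$

Take $\alpha=N=2$, $\epsilon=0.021$ and $\beta=0.005$. Then $\beta<\beta_2\approx0.0052$ and $K>1.01$. Let

$$
p_1=B(10^{-3}),\qquad p_0=B(10^{-4}),\qquad p_2=B(10^{-6}).
$$

We have $H_2^{\leftrightarrow}(p_1\|p_0)<1.0082$ and $H_2^{\leftrightarrow}(p_2\|p_0)<1.0099$, so $\lambda_1=\lambda_2=1$. Yet $H_2(p\|p_{-1})>1.249$, and so $D_2(p\|p_{-1})>0.22$. This is more than ten times the claimed bound.

### 4.2 Prediction Protocol

PMixED⁺ trains the models and computes each $\bar p_j$ exactly as PMixED does. It then samples from

$$
p^+=\frac{p_0+\bar p_1+\dots+\bar p_N}{N+1}. \tag{4}
$$

This needs no further model evaluation. Since $p^+\ge\frac{N}{N+1}p$ at every token, the perplexity of any text grows by a factor of at most $1+1/N$ at the same $\beta$.

## 5 Privacy Analysis

We first prove the corrected theorem, using only Lemma 3.1. We then determine what the unchanged protocol guarantees, and finally treat two other readings of the published claim.

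### 5.1 DP Guarantees With a Public Floor

**Theorem 5.1.** Run PMixED with $N\ge2$ models, and suppose that

$$
\sum_{j\ne i}\bar p_j(y)\ge p_0(y)\quad\text{for every }y\in V. \tag{5}
$$

Then

$$
H_\alpha^{\leftrightarrow}(p\|p_{-i})\le1+\frac{2(K-1)}{N}.
$$

In particular, $D_\alpha^{\leftrightarrow}(p\|p_{-i})\le\epsilon$ whenever $\beta\le2\beta_N$.

*Proof.* Averaging (1) over $j\ne i$ with Lemma 3.1 gives

$$
H_\alpha^{\leftrightarrow}(p_{-i}\|p_0)\le K. \tag{6}
$$

By (5), the vector $s=(N-1)p_{-i}-p_0$ is nonnegative. Its mass is $N-2$, and

$$
\begin{array}{rcccccc}
Np&=&s&+&\bar p_i&+&p_0,\\
Np_{-i}&=&s&+&p_0&+&p_{-i}.
\end{array}
\tag{7}
$$

Apply Lemma 3.1 to the three columns. By (1) and (6),

$$
N\,H_\alpha^{\leftrightarrow}(p\|p_{-i})\le(N-2)+K+K .
$$

The last assertion follows from $2(K-1)\le K^2-1$ and (3) with $r=2$. ∎

**Theorem 5.2.** Let $N\ge1$ and $\beta\le\beta_N$. For arbitrary models, each response of PMixED⁺ is $(\alpha,\epsilon_G/T)$-RDP, and $T$ adaptively chosen queries are together $(\alpha,\epsilon_G)$-RDP. For $N\ge2$, it suffices that $\beta\le2\beta_N$.

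*Proof.* PMixED⁺ is PMixED on $N+1$ models, one of which is $p_0$ and is never removed. Hence (5) holds, and Theorem 5.1 bounds $H_\alpha^{\leftrightarrow}$ for a removal by $1+2(K-1)/(N+1)$. An addition gives the smaller bound with denominator $N+2$. The removal bound equals $K$ when $N=1$, and is at most $1+(K^2-1)/N$ when $N\ge2$. In both cases it is at most $e^{(\alpha-1)\epsilon}$.

For $T$ queries, RDP budgets of a fixed order add under adaptive composition (Mironov, 2017, Proposition 1). ∎

We make three observations.

(i) The unchanged protocol already satisfies (5) whenever $\sum_{j\ne i}(1-\lambda_j)\ge1$. Capping every $\lambda_j$ at $1-1/(N-1)$ is therefore another repair. Lowering $\lambda_j$ preserves (1), by Lemma 3.1.

(ii) The floor $p_0$ in (5) cannot be replaced by $wp_0$ for any fixed $w<1$ (Appendix A).

(iii) PMixED⁺ satisfies the same bound when a shard is edited, so that $\bar p_i$ changes to some $\bar p_i'$. Use the columns $(\bar p_i,p_0)$ and $(p_0,\bar p_i')$, and pair every other model with itself.

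### 5.2 DP Guarantees for the Unchanged Protocol

Put $\alpha_*=\alpha^2/(2\alpha-1)$, so that $1<\alpha_*<\alpha$.

**Theorem 5.3.** Let $N\ge2$ and $\beta>0$.

(a) For every $\gamma>\alpha_*$, including $\gamma=\alpha$, the loss $D_\gamma(p\|p_{-1})$ is unbounded over choices of $p_0,\dots,p_N$ on two tokens.

(b) If $\beta\le\beta_N$, each response of PMixED is $\big(\alpha_*,\frac{2\alpha-1}{4(\alpha-1)}\epsilon\big)$-RDP. This budget is at most $\epsilon$ when $\alpha\ge3/2$.

*Proof.* (a) Since $\alpha_*/(\alpha_*-1)=\alpha^2/(\alpha-1)^2$, we can choose $b>1$ with

$$
\frac{\gamma}{\gamma-1}<b^2<\frac{\alpha^2}{(\alpha-1)^2}.
$$

As $t\to0$,

$$
\begin{aligned}
H_\alpha(B(t)\|B(t^b))&=t^{\alpha-b(\alpha-1)}+1+o(1),\\
H_\alpha(B(t^b)\|B(t))&=t^{b\alpha-(\alpha-1)}+1+o(1).
\end{aligned}
$$

Both exponents are positive, so both quantities tend to $1<K$. Take $p_1=B(\eta)$, $p_0=B(\eta^b)$ and $p_2=\dots=p_N=B(\eta^{b^2})$. For small $\eta$, every $\lambda_j$ equals $1$. The first token alone then gives

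$$
H_\gamma(p\|p_{-1})\ge N^{-\gamma}\eta^{\gamma-b^2(\gamma-1)}\longrightarrow\infty .
$$

(b) Write $Np=(N-1)p_{-i}+\bar p_i$ and $Np_{-i}=(N-1)p_{-i}+p_{-i}$. At any order $\gamma$, Lemma 3.1 gives

$$
N\,H_\gamma^{\leftrightarrow}(p\|p_{-i})\le N-1+H_\gamma^{\leftrightarrow}(\bar p_i\|p_{-i}). \tag{8}
$$

Let $\theta=\alpha/(2\alpha-1)$, and let $P,Q$ be $\bar p_i,p_{-i}$ in either order. On the support of $p_0$,

$$
P^{\alpha_*}Q^{1-\alpha_*}=\big(P^\alpha p_0^{1-\alpha}\big)^{\theta}\big(p_0^\alpha Q^{1-\alpha}\big)^{1-\theta}.
$$

Equation (6) did not use the floor, so Hölder's inequality with (1) and (6) gives $H_{\alpha_*}(P\|Q)\le K$. By (8), convexity of $x^4$, and (3),

$$
H_{\alpha_*}^{\leftrightarrow}(p\|p_{-i})^4\le\Big(1+\frac{K-1}N\Big)^4\le1+\frac{K^4-1}{N}\le e^{(\alpha-1)\epsilon}.
$$

Take logarithms and divide by $4(\alpha_*-1)=4(\alpha-1)^2/(2\alpha-1)$. For an addition, the denominator $N$ becomes $N+1$, which only lowers the bound. ∎

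At $\alpha=3$, for example, the published radius gives $(9/5,\,5\epsilon/8)$-RDP, and there is no uniform guarantee at any higher order.

### 5.3 Other Readings of the Published Claim

The published bound also holds for the original average if the constraint or the adjacency is read differently. Part (a) below uses the hypothesis under which the original proof is valid.

**Theorem 5.4.** Let $N\ge1$ and $\beta\le\beta_N$.

(a) If $D_\gamma^{\leftrightarrow}(\bar p_j\|p_0)\le\beta\gamma$ for every $j$ and *every* $\gamma>1$, then $D_\alpha^{\leftrightarrow}(p\|p_{-i})\le\epsilon$.

(b) Assume only (1), but let removal reset model $i$ to $p_0$, so that the new output is $p'=p+(p_0-\bar p_i)/N$. Then $D_\alpha^{\leftrightarrow}(p\|p')\le\epsilon$. For $N\ge2$, it suffices that $\beta\le4\beta_N$.

*Proof.* For $N=1$ we have $p_{-i}=p'=p_0$, and both parts follow from (1). Let $N\ge2$.

(a) By Lemma 3.1, $p_{-i}$ satisfies the same constraints as the $\bar p_j$. With $\theta,P,Q$ as above,

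$$
P^\alpha Q^{1-\alpha}=\big(P^{2\alpha-1}p_0^{2-2\alpha}\big)^\theta\big(p_0^{2\alpha}Q^{1-2\alpha}\big)^{1-\theta}.
$$

Hölder's inequality gives

$$
H_\alpha(P\|Q)\le H_{2\alpha-1}(P\|p_0)^\theta\,H_{2\alpha}(p_0\|Q)^{1-\theta}\le K^2\cdot K^2 .
$$

Now apply (8), and (3) with $r=4$.

(b) In Lemma 3.1, pair $\bar p_i$ with $p_0$ and every other model with itself. This gives $NH_\alpha^{\leftrightarrow}(p\|p')\le N-1+K$. Apply (3) with $r=1$. ∎

## 6 Conclusion

Closeness to a public model at one Rényi order does not make two private models close at that order, and so the published guarantee for PMixED fails. One public member in the average removes the need to compare them. The guarantee then follows from the decomposition (7) and Jensen's inequality, in both directions at once and with a larger radius.

## 7 Limitations

None of our positive results is the literal published statement, which Theorem 5.3(a) rules out. Theorem 5.1 adds a hypothesis, Theorem 5.2 changes the average, Theorem 5.3(b) lowers the order, and Theorem 5.4 changes the constraint or the adjacency.

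Like the published theorem, our results concern the protocol without subsampling. The experiments of Flemings et al. (2024a) subsample the ensemble and return $p_0$ when the sample is empty, which itself creates a public floor. Our counterexample therefore does not show that their reported budgets are exceeded. We have run no experiments.

## 8 Ethical Considerations

Our counterexamples are synthetic and use no personal data. Systems whose accounting relies on the published bound should check which constraint and adjacency they implement, since Section 5.3 shows that the guarantee depends on both.

## References

- B. Balle, G. Barthe, and M. Gaboardi. 2018. Privacy amplification by subsampling: Tight analyses via couplings and divergences. arXiv:1807.01647.
- B. Balle, J. Bell, A. Gascón, and K. Nissim. 2019. The privacy blanket of the shuffle model. *CRYPTO*.
- M. Bun and T. Steinke. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065.
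- C. Dwork and V. Feldman. 2018. Privacy-preserving prediction. *COLT*.
- J. Flemings, M. Razaviyayn, and M. Annavaram. 2024a. Differentially private next-token prediction of large language models. arXiv:2403.15638.
- J. Flemings, M. Razaviyayn, and M. Annavaram. 2024b. Adaptively private next-token prediction of large language models. arXiv:2410.02016.
- A. Ginart, L. van der Maaten, J. Zou, and C. Guo. 2022. SubMix: Practical private prediction for large-scale language models. arXiv:2201.00971.
- H. Husain, B. Balle, Z. Cranko, and R. Nock. 2020. Local differential privacy for sampling. *AISTATS*.
- J. Majmudar et al. 2022. Differentially private decoding in large language models. arXiv:2205.13621.
- I. Mironov. 2017. Rényi differential privacy. arXiv:1702.07476.
- J. Schuchardt, M. Stoian, A. Kosmala, and S. Günnemann. 2024. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867.
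- T. Steinke. 2022. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597.
- R. Thareja, P. Nakov, P. Vepakomma, and N. Lukas. 2026a. DP-Fusion: Token-level differentially private inference for large language models. *ICLR*. arXiv:2507.04531.
- R. Thareja, Y. Wu, P. Vepakomma, and N. Lukas. 2026b. DP-Diffuse: Differentially private inference for masked diffusion language models. arXiv:2612.33609.

## A Sharpness of the Floor in Theorem 5.1

Let $N\ge2$, $0<w\le1$, and $c>0$ with $c^\alpha<K-1$. Take

$$
p_0=B(\eta),\qquad p_1=B\big(c\,\eta^{1-1/\alpha}\big),\qquad p_2=\dots=p_N=B\Big(\frac{w\eta}{N-1}\Big).
$$

As $\eta\to0$, we have $H_\alpha(p_1\|p_0)\to1+c^\alpha<K$. The reverse quantity tends to $1$, as does $H_\alpha^{\leftrightarrow}(p_j\|p_0)$ for $j\ge2$. Hence every $\lambda_j=1$ for small $\eta$, and $\sum_{j\ne1}\bar p_j\ge wp_0$ at both tokens. Direct substitution gives

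$$
H_\alpha(p\|p_{-1})\longrightarrow1+\frac{c^\alpha}{N}\Big(\frac{N-1}{Nw}\Big)^{\alpha-1}.
$$

Now fix $w<1$ and choose $N$ with $(N-1)/N>w$. For each $\alpha$, choose $\beta$, $\epsilon$ and $c$ so that $K=2$, $\beta=\beta_N$ and $c^\alpha=1/2$. The published claim would bound $H_\alpha(p\|p_{-1})$ by $1+15/N$, but the limit above tends to infinity with $\alpha$. So no fixed floor $wp_0$ with $w<1$ restores the claim for all parameters.
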